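# Sharp Stability of Suzuki's Lemma for Averaged Iterative Schemes in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large the residual in Suzuki's lemma can remain when its hypothesis holds only up to an error ε. Spaces have dimension at least two, and the averaging parameters stay away from 0 and 1. The worst residual always lies between the orders $\varepsilon^{1/3}$ and $1/\log(1/\varepsilon)$. It has order $\varepsilon^{1/3}$ in every $L^p$ space and Schatten class with $1<p<\infty$, regardless of the moduli of convexity and smoothness. Every exponent in $(0,1/3)$ occurs in some uniformly smooth plane. A Banach lattice either has an equivalent norm with order $\varepsilon^{1/3}$ or has the logarithmic order in all equivalent norms. For planes invariant under a quarter turn we find the exact order; its exponent is $h/(2+h)$ whenever the Hilbert geometry of the unit ball has an entropy $h$.

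## 1. Introduction

Let $E$ be a real Banach space, $A$ an accretive operator with resolvents $J_r$, and $f$ a contraction. Kim and Xu [1] in 2005 and Qin and Su [2] in 2007 approximated zeros of $A$ by schemes whose parameters have summable increments. In 2010, Jung [3] removed the summability assumptions for the composite scheme

$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)\bigl(\beta_nx_n+(1-\beta_n)J_{r_n}x_n\bigr) \tag{IS}$$

by keeping $\beta_n$ away from 0 and 1. The step that makes this possible is the following result of Suzuki [4], which is Lemma 2 in [3].

**Lemma S.** *Let $\{x_n\}$ and $\{z_n\}$ be bounded, with $x_{n+1}=\gamma_nx_n+(1-\gamma_n)z_n$ and $0<\liminf\gamma_n\le\limsup\gamma_n<1$. If*

$$\limsup_{n\to\infty}\bigl(\|z_{n+1}-z_n\|-\|x_{n+1}-x_n\|\bigr)\le0, \tag{1.1}$$

*then $\|z_n-x_n\|\to0$.*

At a finite stage of (IS), the expression in (1.1) is only known to be $O(\alpha_n+\alpha_{n+1}+|r_{n+1}-r_n|)$; see [3, (3.14)]. To measure the effect of such an error, fix $a\in(0,1/2]$ and any sequence $\{\gamma_n\}\subset[a,1-a]$. Call two sequences in the unit ball of $E$ an *ε-pair* if

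$$x_{n+1}=\gamma_nx_n+(1-\gamma_n)z_n,\qquad \|z_{n+1}-z_n\|\le\|x_{n+1}-x_n\|+\varepsilon,\qquad n\ge0. \tag{1.2}$$

Taking suprema over all ε-pairs, put

$$\sigma_E(\varepsilon,n)=\sup\|z_n-x_n\|,\qquad \sigma_E(\varepsilon,\infty)=\sup\,\limsup_{n\to\infty}\|z_n-x_n\|. \tag{1.3}$$

*Question.* Lemma S needs no assumption on $E$. What is the order of $\sigma_E$, and which geometric properties of $E$ decide it?

The argument behind Lemma S goes back to Ishikawa [5] and Goebel and Kirk [6], and it yields logarithmic bounds. Kirk [7] and Kohlenbach and Leuştean [8] used it for directionally nonexpansive mappings. In 2020, Dinis and Pinto [9] gave a quantitative form of Lemma S, in terms of metastability, for arbitrary spaces. For the Mann iteration of one nonexpansive mapping, Baillon and Bruck [10] and Cominetti et al. [11] obtained the rate $n^{-1/2}$ in every space. Their proofs compare all pairs of iterates, whereas (1.2) compares only consecutive ones. For rates for viscosity schemes, see [12]. We know of no earlier determination of the order of (1.3).

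In this paper, we prove the following two-sided estimates for $\dim E\ge2$.

| Space | Order of $\sigma_E(\varepsilon,n)$ |
|---|---|
| $p$-convex and $q$-concave lattices with constants one, $1<p\le q<\infty$ | $\varepsilon^{1/3}+n^{-1/2}$ |
| complex interpolation spaces with a Hilbert endpoint | $\varepsilon^{1/3}+n^{-1/2}$ |
| worst case when $E$, or $E^*$, has modulus of convexity of power type $q$ | $\varepsilon^{1/(q+1)}+n^{-1/q}$ |
| spaces that are not uniformly nonsquare | $1/\log(1/\varepsilon)+1/\log n$ |

No space of dimension at least two does better than the first row or worse than the last. The estimates depend on how many steps the direction of $z_n-x_n$ needs in order to turn. For planes invariant under a quarter turn, we identify this number, up to constants, with a length in Funk geometry.

The maps into Hilbert space used in Theorem 2 come from the work of Odell and Schlumprecht [13] and Daher [14] on uniform homeomorphisms of spheres. Funk lengths of convex curves are studied by Faifman [15], and the entropy of Hilbert geometries by Berck et al. [16].

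## 2. Preliminaries and Lemmas

Throughout, $\dim E\ge2$, $0\le\varepsilon\le1/2$, $2\le n\le\infty$ and $(\varepsilon,n)\ne(0,\infty)$. We use $1/\infty=0$ and $1/\log(1/0)=0$. Positive constants $c,C$ may change from line to line. They never depend on $\varepsilon$ or $n$, and depend on $\{\gamma_n\}$ only through $a$. The symbol $\asymp$ denotes a two-sided estimate with such constants.

The unit ball and sphere are $B_E$ and $S_E$. For $u\in S_E$, $Ju$ is the set of its norming functionals. The modulus of convexity has *power type $q$* if $2-\|x+y\|\ge c\|x-y\|^q$ on $S_E$. This holds for $E^*$ exactly when the modulus of smoothness of $E$ has power type $q'=q/(q-1)$. The space is *uniformly nonsquare* if $\sup_{x,y\in S_E}\min\|x\pm y\|<2$.

In Lemma 1, part (i) is due to James [17] and Pisier [18]. For the rest, see [19, 1.b.14, 1.d.4, 1.d.8 and Section 1.f]. Lemma 2 is Calderón's inequality [20, Lemma 4.3.2].

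**Lemma 1.** (i) *A uniformly nonsquare space is superreflexive. A superreflexive space has an equivalent norm whose modulus of convexity has power type.*

(ii) *A superreflexive Banach lattice has an equivalent lattice norm that is $p$-convex and $q$-concave with constants one, for some $1<p\le q<\infty$.*

(iii) *A separable Banach lattice that is $q$-concave with constant one, $1<q<\infty$, is lattice isometric to a function space on a probability space. Its dual is a function space under the integral pairing and is $q'$-convex with constant one.*

**Lemma 2.** *Let $E=[X_0,X_1]_\vartheta$, $0<\vartheta<1$, be a complex interpolation space. There are probability measures $\mu_0,\mu_1$ on $\mathbb R$ such that every function $G$ in Calderón's space $\mathcal F(X_0,X_1)$ satisfies*

$$\|G(\vartheta)\|_E\le N_0(G)^{1-\vartheta}N_1(G)^\vartheta,\qquad N_k(G)^2=\int\|G(k+it)\|_{X_k}^2\,d\mu_k(t). \tag{2.1}$$

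Put $\lambda_n=1-\gamma_n$ and $v_n=z_n-x_n$. Then (1.2) is equivalent to

$$x_{n+1}-x_n=\lambda_nv_n,\qquad \|v_{n+1}-\gamma_nv_n\|\le\lambda_n\|v_n\|+\varepsilon. \tag{2.2}$$

Let $b=a/2$. We measure the cost of turning from $u\in S_E$ to $u'\in S_E$ by

$$\Delta(u,u')=\|u'-bu\|-(1-b)\in[0,2b].$$

Applying $g\in Ju'$ to $u'-bu$ gives

$$1-\langle u,g\rangle\le\Delta(u,u')/b. \tag{2.3}$$

A *scale* is a continuous nonincreasing function $\ell:(0,1]\to[1,\infty)$ such that $\ell(1)=1$ and $\eta\ell(\eta)$ is nondecreasing. In particular, $\ell(\eta)\le1/\eta$. Define $\eta_\varepsilon$ by $\eta_\varepsilon/\ell(\eta_\varepsilon)=\varepsilon$, with $\eta_0=0$, and put

$$\omega_\ell(\varepsilon,n)=\frac1{\ell(\max\{\eta_\varepsilon,1/n\})}.$$

The two basic examples are

$$\begin{aligned}
\ell(\eta)&=\eta^{-1/q},\ q\ge2: & \omega_\ell&\asymp\varepsilon^{1/(q+1)}+n^{-1/q},\\
\ell(\eta)&=1+\log(1/\eta): & \omega_\ell&\asymp 1/\log(1/\varepsilon)+1/\log n.
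\end{aligned} \tag{2.4}$$

All our upper bounds come from the next lemma.

**Lemma 3.** *Let $\ell$ be a scale, and suppose that the following holds for some $\kappa\in(0,1/4]$.*

(T) *Whenever $0<\eta\le1$, $1\le m\le\kappa\ell(\eta)$ and $u_0,\dots,u_m\in S_E$ satisfy*

$$\sum_{j<m}\Delta_j\le6m\eta,\qquad \Delta_j:=\Delta(u_j,u_{j+1}),$$

*there is $f\in B_{E^*}$ with $\langle u_j,f\rangle\ge1/2$ for all $j$.*

*Then $\sigma_E\le K\omega_\ell$, where $K=16/(a\kappa)$.*

*Proof.* Take an ε-pair and put $\rho_j=\|v_j\|$. By (2.2), $\delta_j:=\rho_j+\varepsilon-\rho_{j+1}\ge0$. For $k\ge1$, let $\tau_k=\max\{\eta_\varepsilon,1/k\}$ and $\omega_k=1/\ell(\tau_k)$. Then $\varepsilon\le\tau_k\omega_k$, and $k\omega_k=k\tau_k/(\tau_k\ell(\tau_k))$ is nondecreasing.

Suppose that $n\ge1$ is the first index with $\rho_n>K\omega_n$. Since $\rho_n\le2$, we have $\kappa\ell(\tau_n)>1$. Thus $m=\lfloor\kappa\ell(\tau_n)\rfloor$ satisfies

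$$\frac{\kappa}{2\omega_n}\le m\le\frac\kappa{\tau_n}\le\frac n4,\qquad m\varepsilon\le\kappa\omega_n\le\frac{\rho_n}2.$$

For $n-m\le j\le n$, it follows that $\rho_j\ge\rho_n-m\varepsilon\ge\rho_n/2\ge\varepsilon$. Hence $\rho_{j+1}\le2\rho_j$.

Let $u_j=v_j/\rho_j$ for these $j$. For $n-m\le j<n$, put $t_j=\gamma_j\rho_j/\rho_{j+1}\ge b$. Dividing (2.2) by $\rho_{j+1}$ gives

$$\|u_{j+1}-t_ju_j\|\le1-t_j+\delta_j/\rho_{j+1}.$$

By the triangle inequality, $\Delta(u_j,u_{j+1})\le2\delta_j/\rho_n$. The minimality of $n$ gives $\rho_{n-m}\le K\omega_{n-m}\le n\rho_n/(n-m)$. Therefore

$$\sum_{j=n-m}^{n-1}\delta_j=\rho_{n-m}-\rho_n+m\varepsilon\le3m\tau_n\rho_n.$$

So (T) applies to $u_{n-m},\dots,u_n$ with $\eta=\tau_n$. The resulting functional satisfies

$$2\ge\langle x_n-x_{n-m},f\rangle\ge ma\rho_n/4>a\kappa K/8=2,$$

a contradiction. The bound for $n=\infty$ follows by taking upper limits. □

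For lower bounds we work in a two-dimensional space $P$. For $x\in S_P$ and $0<\eta\le1$, let

$$F_\eta(x,d)=\inf\{1/t:\ t>0,\ \|x+td\|\le1+\eta\}.$$

This is the Funk norm of the body $(1+\eta)B_P$ at $x$. It is sublinear in $d$, and the triangle inequality and convexity give

$$\frac{\|d\|}3\le F_\eta(x,d)\le\frac{\|d\|}\eta,\qquad
\|x+td\|\le1+\delta\ \Longrightarrow\ F_\eta(x,d)\le\frac{\max\{1,\delta/\eta\}}t. \tag{2.5}$$

The *η-length* of a Lipschitz path $x(s)$ in $S_P$ is $\int F_\eta(x,x')\,ds$. Let $L_P^\pm(\eta)$ be the η-lengths of $S_P$ in its two orientations, and let $L_P=\min\{L_P^+,L_P^-\}$.

By (2.5), $F_{\eta'}\le F_\eta\le(\eta'/\eta)F_{\eta'}$ for $\eta<\eta'$. Hence $L_P/L_P(1)$ is a scale. The perimeter of a unit circle in its own norm lies in $[6,8]$, so $2\le L_P(1)\le8$.

Let $V:\mathbb R\to S_P$ parametrize the circle by η-length, in the orientation of length $L=L_P(\eta)$. Then $V$ is Lipschitz, $V(t+L/2)=-V(t)$, and $\|V+V'\|\le1+\eta$ almost everywhere. Integrating $(e^tV)'$ gives

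$$\|V(t)-e^{s-t}V(s)\|\le(1-e^{s-t})(1+\eta),\qquad s\le t. \tag{2.6}$$

Consequently,

$$\langle V(s),g\rangle\ge1-\eta\qquad\text{if } g\in JV(t)\text{ and }0\le t-s\le\log2. \tag{2.7}$$

Below, the *arc from $u$ to $u'$* is the radial projection onto $S_P$ of the oriented segment $[u,u']$.

**Lemma 4.** *Let $u,u'\in S_P$.*

(i) *$L_P(\eta)\le16\eta^{-1/2}$.*

(ii) *If $\eta\le1/2$ and the norm is at least $1-\eta$ on $[u,u']$, then the arc from $u$ to $u'$ has η-length at most $C\log(2/\eta)$.*

(iii) *If $\Delta(u,u')\le b/2$, then this arc has η-length at most $C(1+\Delta(u,u')/\eta)$.*

(iv) *If $\eta\le1/2$, then $L_P^\pm(\eta)\le CL_P(\eta)\log(2/\eta)$.*

*The constants do not depend on $P$ or $\eta$.*

*Proof.* (i) Identify $P$ with $\mathbb C$, and suppose that $\|\cdot\|\le M|\cdot|$. Parametrize $S_P$ periodically by Euclidean arclength, so that $x'(s)=e^{i\theta(s)}$ with $\theta$ nondecreasing. Then

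$$|x(s+t)-x(s)-tx'(s)|\le t\bigl(\theta(s+t)-\theta(s)\bigr).$$

By (2.5), for almost every $s$ and every $t>0$,

$$F_\eta(x(s),x'(s))\le\frac1t+\frac{M(\theta(s+t)-\theta(s))}\eta. \tag{2.8}$$

By John's theorem we may take $M=1$, with Euclidean perimeter at most $2\sqrt2\,\pi$. The integral of $\theta(s+t)-\theta(s)$ over a period is $2\pi t$. Now choose $t=\eta^{1/2}$.

For (ii) and (iii), put $d=u'-u$, $\varphi(s)=\|u+sd\|$ and $x(s)=(u+sd)/\varphi(s)$. Suppose that $\varphi\ge1-\delta\ge1/2$ on $[0,1]$. Since $x'=d/\varphi-x\varphi'/\varphi$, we have

$$F_\eta(x,x')\le F_\eta(x,d/\varphi)+2|\varphi'|/\eta.$$

By convexity of $\varphi$, the last term has integral at most $4\delta/\eta$. We estimate the first term using (2.5) and

$$\|x(s)+td/\varphi(s)\|=\varphi(s+t)/\varphi(s).$$

(ii) Take $\delta=\eta$ and $t=1-s$. We get $F_\eta(x,d/\varphi)\le\min\{2/(1-s),4/\eta\}$, and integration gives the claim.

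(iii) By (2.3), we may take $\delta=\Delta(u,u')/b$. For $t=b/(1-b)$, we have $\varphi(1+t)=\|u'-bu\|/(1-b)\le1+\delta$. By convexity, $\varphi(s+t)/\varphi(s)\le1+4\delta$ on $[0,1]$. Hence $F_\eta(x,d/\varphi)\le(1+4\delta/\eta)/b$.

(iv) Cut a period of $V$ into at most $3L_P(\eta)$ intervals of length at most $\log2$. By (2.7), part (ii) applies to each corresponding arc in both directions. □

**Lemma 5.** *Let $\ell$ be a scale and $K\ge1$. Suppose that for each $\eta\in(0,a/4]$ there is a plane $P\subset E$ with $L_P(\eta)\le K\ell(\eta)$. Then $\sigma_E\ge c\,\omega_\ell$, where $c$ depends only on $a$ and $K$.*

*Proof.* Given $(\varepsilon,n)$, put $\eta=(a/4)\max\{\eta_\varepsilon,1/n\}$. Then $1/\ell(\eta)\ge(a/4)\omega_\ell(\varepsilon,n)$. Take the corresponding $P$, $L$ and $V$.

Let $t_j=(a/4)\sum_{k<j}\lambda_k$, and let $\overline V_j$ be the mean of $V$ over $I_j=[t_j,t_{j+1}]$. By (2.7), $1-\eta\le\|\overline V_j\|\le1$. For $s\in I_j$ and $t\in I_{j+1}$, we have $e^{s-t}\ge1-a/2$. So (2.6), the triangle inequality and averaging give

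$$\|\overline V_{j+1}-\gamma\overline V_j\|\le1-\gamma+\eta,\qquad0\le\gamma\le1-a/2. \tag{2.9}$$

For $\mu\in\{1,1-2\eta\}$, define

$$\rho=\frac a{8K\ell(\eta)},\qquad v_j=\rho\mu^j\overline V_j,\qquad x_j=\sum_{k<j}\lambda_kv_k,\qquad z_j=x_j+v_j.$$

Since $V$ has period $L$ and mean zero, the partial sums of $\sum\lambda_k\overline V_k$ have norm at most $4L/a$. Abel summation gives $\|x_j\|\le4\rho L/a\le1/2$. Thus $x_j,z_j\in B_E$.

As $\gamma_j/\mu\le1-a/2$, inequality (2.9) yields

$$\|v_{j+1}-\gamma_jv_j\|\le\rho\mu^j(\mu-\gamma_j+\eta)\le\lambda_j\|v_j\|+\rho\mu^j(\mu-1+2\eta).$$

If $\eta_\varepsilon\ge1/n$, choose $\mu=1$. The error is then $2\rho\eta\le\eta/\ell(\eta)\le\varepsilon$, and $\|v_j\|\ge\rho/2$ for all $j$. Otherwise choose $\mu=1-2\eta$. The error is then zero, and $n\le1/\eta$ gives $\|v_n\|\ge e^{-4}\rho/2$. □

## 3. Main Results

We begin with the two extreme orders. The upper estimate is essentially the argument of [5, 6].

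**Theorem 1.** *For every Banach space $E$ of dimension at least two,*

$$c\bigl(\varepsilon^{1/3}+n^{-1/2}\bigr)\le\sigma_E(\varepsilon,n)\le C\left(\frac1{\log(1/\varepsilon)}+\frac1{\log n}\right), \tag{3.1}$$

*where $c$ and $C$ depend only on $a$. The right side is the exact order if $E$ is not uniformly nonsquare, or if it contains a plane whose unit ball is a polygon.*

*Proof.* The lower bound follows from Lemmas 4(i) and 5.

For the upper bound, we check (T) with $\ell(\eta)=1+\log(1/\eta)$. Take $f\in Ju_m$ and put $d_j=1-\langle u_j,f\rangle$. Applying $f$ to $u_{j+1}-bu_j$ gives $bd_j\le d_{j+1}+\Delta_j$. Since $d_m=0$,

$$d_j\le6m\eta\,b^{-m}\le6m\,b^{-m}e^{1-m/\kappa}.$$

For small $\kappa$, this is at most $1/2$ for all $m\ge1$. Lemma 3 applies.

If $E$ is not uniformly nonsquare, then for each $\eta\le1/2$ there are $x,y\in S_E$ with $\|x\pm y\|\ge2-\eta$. The norm is at least $1-\eta$ on the four segments joining $x,y,-x,-y$ cyclically. By Lemma 4(ii), their span $P$ has $L_P(\eta)\le C\log(2/\eta)$. For a polygonal plane, apply Lemma 4(ii) to each side. In both cases Lemma 5 gives the matching lower bound. □

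The next theorem shows that the best possible order holds far beyond Hilbert space.

**Theorem 2.** *Let $E$ be a real subspace, of dimension at least two, of a space satisfying one of the following assumptions:*

(H1) *it is a Banach lattice that is $p$-convex and $q$-concave with constants one, where $1<p\le q<\infty$;*

(H2) *it is a complex interpolation space $[X_0,X_1]_\vartheta$, where $X_1$ is a Hilbert space and $0<\vartheta<1$.*

*Then*

$$\sigma_E(\varepsilon,n)\asymp\varepsilon^{1/3}+n^{-1/2}. \tag{3.2}$$

*The constants depend only on $a,p,q$ in the first case and on $a,\vartheta$ in the second. In particular, (3.2) holds in $L^p$ and in the Schatten class $S_p$ for every $1<p<\infty$.*

*Proof.* By Theorem 1 and Lemma 3, it suffices to check (T) with $\ell(\eta)=\eta^{-1/2}$. We may take $E$ to be the ambient space. For $u_0,\dots,u_m$ as in (T), the Cauchy–Schwarz inequality gives

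$$\sum_{j<m}(\Delta_j+\eta)^{1/2}\le m\sqrt{7\eta}\le3\kappa. \tag{3.3}$$

Steps 1–3 treat (H1), and Step 4 treats (H2).

*Step 1. A scalar inequality.* By the Hahn–Banach theorem, we may replace $E$ by the closed sublattice generated by the $u_j$. It is separable, so we represent it as in Lemma 1(iii). Put

$$r=\min\{p,q'\},\qquad M(\xi,\zeta)=\left(\frac{|\xi|^r+|\zeta|^r}2\right)^{1/r},\qquad\widehat\xi=\operatorname{sgn}(\xi)|\xi|^{1/2}.$$

Applied pointwise, $M$ maps $B_E\times B_E$ into $B_E$, and $B_{E^*}\times B_{E^*}$ into $B_{E^*}$. Moreover,

$$M(\xi,\zeta)-\frac{|\xi+\zeta|}2\ge c\,(\widehat\xi-\widehat\zeta)^2,\qquad\xi,\zeta\in\mathbb R. \tag{3.4}$$

Indeed, both sides are even and homogeneous of degree one. The left side vanishes only when $\xi=\zeta$. Near $(1,1)$ it is asymptotic to $(r-1)(\xi-\zeta)^2/8$, while $(\widehat\xi-\widehat\zeta)^2$ is asymptotic to $(\xi-\zeta)^2/4$. Compactness gives (3.4).

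*Step 2. An upper estimate in $L^2$.* Let $x,y\in S_E$, $f\in Jx$ and $g\in Jy$. Since $1=\int xf\le\int|xf|\le1$, we have $xf\ge0$ almost everywhere. Likewise $yg\ge0$. Thus

$$\Phi=\widehat x\,|f|^{1/2},\qquad\Psi=\widehat y\,|g|^{1/2}$$

are unit vectors of $L^2$. By (3.4),

$$c\int|g|(\widehat x-\widehat y)^2\le\int|g|M(x,y)-\frac{\langle x+y,g\rangle}2\le\frac{1-\langle x,g\rangle}2,$$

$$c\int|x|(\widehat f-\widehat g)^2\le\int|x|M(f,g)-\frac{\langle x,f+g\rangle}2\le\frac{1-\langle x,g\rangle}2.$$

Since $|\Phi-\Psi|\le|x|^{1/2}|\widehat f-\widehat g|+|g|^{1/2}|\widehat x-\widehat y|$, we obtain

$$\|\Phi-\Psi\|_2^2\le C\bigl(1-\langle x,g\rangle\bigr). \tag{3.5}$$

*Step 3. The reverse estimate.* On the set $D=\{\Phi\Psi>0\}$, the functions $x,y,f,g$ have the same sign. Put $I=\int_D|xg|$. Then

$$\int\Phi\Psi\le\int_D\sqrt{|xg|\,|yf|}\le\frac{I+1}2,\qquad\langle x,g\rangle\ge2I-\int|xg|\ge2I-1.$$

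Hence

$$1-\langle x,g\rangle\le4-4\int\Phi\Psi=2\|\Phi-\Psi\|_2^2. \tag{3.6}$$

Now choose $f_j\in Ju_j$ and put $\Phi_j=\widehat u_j|f_j|^{1/2}$. By (2.3), (3.5) and (3.3), $\|\Phi_j-\Phi_0\|_2\le C\kappa$ for all $j$. For small $\kappa$, (3.6) gives $\langle u_j,f_0\rangle\ge1/2$. This proves (T).

*Step 4. Interpolation spaces.* Put $Q=(1-\vartheta)N_0^2+\vartheta N_1^2$. By (2.1), $\|G(\vartheta)\|^2\le Q(G)$. By the definition of the interpolation norm, every $x\in E$ has a representative $G$ with $G(\vartheta)=x$ and $Q(G)\le\|x\|^2+\eta$.

Write $u_{j+1}=bu_j+(1-b)w_j$. Then $\|w_j\|=1+\Delta_j/(1-b)$, so

$$(1-b)\|w_j\|^2\le1-b+3\Delta_j.$$

Choose representatives $G_j$ of $u_j$ and $H_j$ of $w_j$ as above. The function

$$G=\tfrac12G_{j+1}+\tfrac b2G_j+\tfrac{1-b}2H_j$$

takes the value $u_{j+1}$ at $\vartheta$. Since $N_0^2$ is convex and $N_1$ is a Hilbertian seminorm,

$$1\le Q(G)\le1+\tfrac32\Delta_j+\eta-\tfrac{\vartheta b}4N_1(G_{j+1}-G_j)^2.$$

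By (3.3), $N_1(G_j-G_0)\le C\kappa$ for all $j$. Also $N_0(G_j-G_0)\le C$, because $Q(G_j)\le2$. Thus (2.1) gives $\|u_j-u_0\|\le C\kappa^\vartheta$. For small $\kappa$, any $f\in Ju_0$ satisfies (T).

Finally, $L^p$ satisfies (H1). For $p\ne2$, $S_p$ is isometrically an interpolation space between $S_2$ and either $S_1$ or $S_\infty$. □

For $p\ne2$, estimate (3.2) does not follow from the worse of the two power types of $L^p$. The next theorem determines exactly what either power type gives by itself.

**Theorem 3.** *Let $2\le q<\infty$. If the modulus of convexity of $E$ or of $E^*$ has power type $q$, then*

$$\sigma_E(\varepsilon,n)\le C\bigl(\varepsilon^{1/(q+1)}+n^{-1/q}\bigr). \tag{3.7}$$

*Under each of the two assumptions, there is a plane for which this is the exact order.*

*Proof. Step 1. The upper bound.* We check (T) with $\ell(\eta)=\eta^{-1/q}$. Choose $f_j\in Ju_j$. By (2.3), both $\|u_j+u_{j+1}\|$ and $\|f_j+f_{j+1}\|$ are at least $2-\Delta_j/b$. By Hölder's inequality, the respective assumptions give

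$$\sum_{j<m}\|u_{j+1}-u_j\|\le C\kappa\qquad\text{or}\qquad\sum_{j<m}\|f_{j+1}-f_j\|\le C\kappa.$$

In either case $\langle u_j,f_0\rangle\ge1-C\kappa$, and Lemma 3 applies. Sharpness for $q=2$ follows from Theorem 1, so let $q>2$.

*Step 2. Two planes.* Give level 0 to the multiples of $\pi/2$, and level $k\ge1$ to the odd multiples of $2^{-k}\pi/2$. Let $\nu$ be the measure with mass $c_02^{-k(q-1)}$ at each point of level $k$, normalized by $\nu([0,\pi/2))=\pi/2$. This is possible because $q>2$.

Call the open intervals between consecutive points of level at most $m$ the *$m$-cells*. Then

$$\begin{aligned}
\nu(I)&\ge c|I|^{q-1}&&\text{for open intervals with }|I|\le\pi/2,\\
\nu(I)&\le C2^{-m(q-1)}&&\text{for $m$-cells }I.
\end{aligned} \tag{3.8}$$

Let $\theta_1$ be a distribution function of $\nu$, and let $\theta_2$ be its continuous generalized inverse. Each is nondecreasing and satisfies $\theta(s+\pi/2)=\theta(s)+\pi/2$. Hence $e^{i\theta}$ has a primitive $x$ with $x(s+\pi/2)=ix(s)$. This closed convex curve is the unit circle of a norm. Denote the two resulting planes by $E_1$ and $E_2$.

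*Step 3. $E_1$ and $E_2^*$ have power type $q$.* Let $g\in Jx(s)$, and let $\theta_*\in[\theta(s-),\theta(s+)]$ be the direction of its supporting line. For $y=x(s+t)$, $0\le t\le\pi$,

$$1-\langle y,g\rangle=|g|\int_0^t\sin\bigl(\theta(s+r)-\theta_*\bigr)\,dr,$$

and the integrand is nonnegative. The other half of the circle is treated in the same way.

In $E_1$, the integrand is at least $cr^{q-1}$ for $r<\pi/2$. Hence $1-\langle y,g\rangle\ge c\|y-x(s)\|^q$. Apply this to $y_1,y_2\in S_{E_1}$, with $g$ norming $y_1+y_2$, and add. We get $2-\|y_1+y_2\|\ge c\|y_1-y_2\|^q$.

The plane $E_2$ is smooth. Put $\alpha=\theta(s+t)-\theta_*$. By (3.8), the angle in the integrand lies in $(\alpha/4,\alpha/2)$ on a set of measure at least $c\alpha^{q-1}$. Hence

$$1-\langle y,g\rangle\ge c\alpha^q\ge c\|g-Jy\|^q.$$

Apply this to $g_1,g_2\in S_{E_2^*}$, with $y$ norming $g_1+g_2$, and add. This gives power type $q$ for $E_2^*$.

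*Step 4. Their η-lengths.* By Lemma 5, it remains to show that $L_{E_i}(\eta)\le C\eta^{-1/q}$. By monotonicity, we may take $\eta=2^{-mq}$. Write $F=F_\eta(x(s),x'(s))$.

In $E_1$, consider an $m$-cell whose right endpoint has level $k\le m$. Let $s$ lie in the cell at distance $r$ from that endpoint. Use (2.8) and (3.8), first with $t\uparrow r$ and then with $t=2^{-m}\pi/2$. We obtain

$$F\le C\min\{1/r,\ 2^{m+(m-k)(q-1)}\}.$$

So the cell contributes at most $C(1+m-k)$ to the η-length. The total is at most

$$C\sum_{k\le m}2^k(1+m-k)\le C2^m. \tag{3.9}$$

In $E_2$, put $\tau=2^{-m(q-1)}$. By (3.8), $\theta_2(s+\tau)-\theta_2(s)\le C2^{-m}$, so (2.8) gives $F\le C/\tau$. Each atom of level $k$ corresponds to a straight side of length $c_02^{-k(q-1)}$. On that side, $F\le1/r$ at distance $r$ from its terminal point. Thus a side of level $k\le m$ contributes at most $C(1+m-k)$, and (3.9) applies again. By (3.8), the rest of the curve has Euclidean length at most $C2^m\tau$, so it contributes at most $C2^m$. □

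Next we find the exact order for all planes invariant under a quarter turn. Recall that the Hilbert metric of the open unit ball is obtained by averaging the Funk norms of $d$ and $-d$. After a dilation by $1+\eta$, we see that the Hilbert circle about 0 of radius $R=\frac12\log(1+2/\eta)$ has length

$$H(R)=\tfrac12\bigl(L_E^+(\eta)+L_E^-(\eta)\bigr). \tag{3.10}$$

The *entropy* is $h=\lim_{R\to\infty}R^{-1}\log H(R)$, when this limit exists. It coincides with the volume entropy [16].

**Theorem 4.** *Let $E$ be $\mathbb R^2$ with a norm satisfying $\|(-\zeta,\xi)\|=\|(\xi,\zeta)\|$, and put $\ell=L_E/L_E(1)$. Then*

$$\sigma_E\asymp\omega_\ell,$$

*with constants depending only on $a$. If the entropy $h$ exists, then, as $\varepsilon\to0$ and $n\to\infty$,*

$$\sigma_E(\varepsilon,\infty)=\varepsilon^{\frac h{2+h}+o(1)},\qquad\sigma_E(0,n)=n^{-\frac h2+o(1)}. \tag{3.11}$$

*Proof.* Lemma 5 with $K=8$ gives the lower bound.

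To check (T), take $\kappa\le b/12$. Then every $\Delta_j\le6m\eta\le b/2$. Join consecutive points $u_j$ by arcs. By Lemma 4(iii), the resulting path has η-length at most $Cm\le C\kappa\ell(\eta)$. For small $\kappa$, this is less than $L_E(\eta)/4$.

By symmetry, every arc subtending a right angle at 0 has η-length $L_E^+(\eta)/4$ in one direction and $L_E^-(\eta)/4$ in the other. Our path cannot traverse such an arc. So all the $u_j$ lie in a sector of opening $\pi/2$.

Normalize the Euclidean norm so that its maximum on $B_E$ is one. By symmetry, $B_E$ contains a square inscribed in the Euclidean unit circle, and hence $|u_j|\ge2^{-1/2}$. Let $f$ be the scalar product with the Euclidean unit vector bisecting the sector. Then $\|f\|\le1$ and $\langle u_j,f\rangle\ge1/2$. Lemma 3 gives the upper bound.

Finally, (3.10) and Lemma 4(iv) give $\ell(\eta)=\eta^{-h/2+o(1)}$. Substitution in the definition of $\omega_\ell$ yields (3.11). □

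**Corollary 1.** *For a Banach space $E$ of dimension at least two, the following are equivalent:*

(i) *$E$ is superreflexive;*

(ii) *in some equivalent norm, $\sigma_E(\varepsilon,\infty)=O(\varepsilon^s)$ for some $s>0$;*

(iii) *in some equivalent norm, $\sigma_E(\varepsilon,\infty)=o(1/\log(1/\varepsilon))$.*

*If $E$ is a Banach lattice, they are also equivalent to the validity of (3.2) in some equivalent norm.*

*Proof.* Lemma 1(i) and Theorem 3 show that (i) implies (ii), and (ii) clearly implies (iii). By Theorem 1, a norm as in (iii) is uniformly nonsquare, which gives (i). For lattices, use Lemma 1(ii) and Theorem 2. □

The lower bounds are attained by iterations of nonexpansive mappings.

**Corollary 2.** *For finite $n$, $\sigma_E(\varepsilon,n)$ is the supremum of $\|T_nx_n-x_n\|$ over all iterations*

$$x_{j+1}=\gamma_jx_j+(1-\gamma_j)T_jx_j,\qquad x_0\in B_E,$$

*where the $T_j:B_E\to B_E$ are nonexpansive and $\|T_{j+1}x_j-T_jx_j\|\le\varepsilon$ for all $j$.*

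*Proof.* Such an iteration gives an ε-pair with $z_j=T_jx_j$. Conversely, given an ε-pair, let $T_0\equiv z_0$. Let $T_{j+1}x$ be the point of $[z_{j+1},z_j]$ whose distance from $z_{j+1}$ is

$$\min\{\|x-x_{j+1}\|,\ \|z_j-z_{j+1}\|\}.$$

This mapping is nonexpansive, $T_{j+1}x_{j+1}=z_{j+1}$, and $\|T_{j+1}x_j-z_j\|\le\varepsilon$ by (1.2). □

*Remark 1.* (1) Let $T$ be a self-mapping of a bounded convex set that is directionally nonexpansive, that is, $\|Tx-Ty\|\le\|x-y\|$ for $y\in[x,Tx]$. After rescaling, its Mann iterates and their images form a 0-pair. Hence $\|x_n-Tx_n\|=O(n^{-1/2})$ in the spaces of Theorem 2. In these spaces, and for $\gamma_n\in[a,1-a]$, the rate of [10, 11] therefore extends to the mappings of [7, 8].

(2) For (IS) under the conditions of [3], put $\gamma_n=(1-\alpha_n)\beta_n$ and $e_n=\sup_{j\ge n}(\alpha_j+|r_{j+1}-r_j|)$. By [3, (3.14)], the tail starting at a large index $n$ is, after rescaling, a $Ce_n$-pair. Also $\|z_n-J_{r_n}x_n\|=O(\alpha_n)$. In the spaces of Theorem 3, it follows that

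$$\|x_{2n}-J_{r_{2n}}x_{2n}\|=O\bigl(e_n^{1/(q+1)}+n^{-1/q}\bigr),$$

and in those of Theorem 2 one may put $q=2$. We do not claim that this is optimal for (IS), which has more structure than (1.2).

(3) We have not decided whether every superreflexive space satisfies (3.2) in some equivalent norm. By Theorem 2, a counterexample could not embed isomorphically into any complex interpolation space with a Hilbert endpoint.
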